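\documentclass[11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Si}{\mathsf{i}}
\newcommand{\Sl}{\mathsf{list}}
\newcommand{\Sn}{\mathsf{nat}}
\newcommand{\lib}{\mathrm{lib}}
\newcommand{\el}{\mathrm{el}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\len}{\mathit{len}}
\newcommand{\drop}{\mathit{drop}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\code}{\mathit{code}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Pair}{\mathit{Pair}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Iso}{\mathit{Iso}}
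\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\Good}{\mathit{Good}}
\newcommand{\IND}[1]{#1\text{-}\mathrm{IND}}
\newcommand{\NIND}[1]{#1\text{-}\mathrm{IND}^{\Sn}}
\newcommand{\TI}[1]{#1\text{-}\mathrm{TI}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\LCP}{\mathrm{LCP}}

\title{Universal induction for lists and pebble games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study induction on universal formulas for lists. The main result concerns polymorphic list functions, which access a countable element type through a fixed finite interface. We grant a prover all true statements about the elements alone, and all statements about the list functions that hold for every element type. Relative to these lemmas, we determine exactly which universal sentences follow by well-founded induction on universal formulas. They are those that, for some $k$, survive when the element type seen by the list functions is replaced by any type equivalent to it in the $k$-pebble game. With one quantifier alternation in the induction formula, all true universal sentences follow. As an application, universal induction does not prove that $n+1$ bit strings of length $n$ are linearly dependent, as long as list functions access the strings only through equality, length and exclusive or.

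Our second result is that universal and existential structural induction are incomparable for lists with concatenation, even over all true universal sentences. This answers a question of Hetzl and Vierling.
\end{abstract}

\section{Introduction}

Automated inductive theorem proving is concerned with algorithms that find proofs by induction about numbers, lists and other datatypes. Such an algorithm has to invent induction formulas, and it keeps this search feasible by restricting their shape. Work by Hetzl, Vierling, Weiser and Wong \cite{HW17,HV22,HV23,Vie24,HW25} measures what these restrictions cost. A method is bounded by a first-order theory with restricted induction, and a model of that theory exhibits a statement that the method cannot prove with any amount of resources.

Hetzl and Vierling \cite{HV} carried this approach from numbers to lists. They showed that quantifier-free induction does not simulate induction with larger steps, and that no step size suffices for the right cancellation of concatenation. Induction on universal formulas removes both defects, and they propose it as a natural principle for a prover to implement. It is therefore important to know what this principle can prove. Over the natural numbers, it bounds the calculus of Cruanes \cite{Cru17} and several weaker methods \cite{Vie24}, while its existential counterpart bounds the calculus of Kersani and Peltier \cite{KP13,HV22}.

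In this article we characterize the strength of universal induction for polymorphic list programs. Such a program has two layers. One consists of the element type and its operations. The other consists of list functions that are defined for every element type and use only an \emph{interface}, such as equality or an order. We give the prover complete knowledge of each layer: our base theory $T$ contains every true sentence about the elements, and every sentence about polymorphic functions that holds for all element types. What remains for induction is to connect the two layers.

Our main result, Theorem~\ref{thm:main}, says how much information universal induction can carry from one layer to the other: exactly as much as a game with a bounded number of pebbles can detect. More precisely, a sentence about polymorphic functions follows from $T$ by well-founded induction on universal formulas if and only if, for some $k$, it holds over every countable element type that is $k$-pebble equivalent to an intended one. A version with pebbled parameters covers all universal sentences that mix the two layers. If induction on $\forall\exists$ formulas is allowed, then pebble equivalence is replaced by isomorphism, and every true sentence of these two kinds becomes provable. Over $T$ we obtain the following consequences for well-founded universal induction.
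\begin{itemize}
\item If the interface is equality alone, it does not prove that every list of numbers omits some number.
\item If the interface consists of equality, length and exclusive or of bit strings, it does not prove that $n+1$ strings of length $n$ are linearly dependent. This is a universal sentence about structurally recursive predicates.
\item It transfers a property of finite relational element types to the list layer exactly when the property is definable in infinitary logic with finitely many variables. For example, 2-colourability of graphs transfers and 3-colourability does not.
\item If the interface orders the elements in type at most $\omega$, it proves every true universal sentence.
\end{itemize}
The theory $T$ is not effective. Our provability results are thus relative ones, in the spirit of Cook's completeness theorem for Hoare logic \cite{Coo78}. For the unprovability results, the strength of $T$ is an advantage. They hold for any choice of polymorphic auxiliary functions, any lemmas from $T$, and any well-founded measure. They also cover structural induction on lists for Boolean combinations of universal and existential formulas. They do not cover a prover that enlarges the interface.

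Several ideas in the proof have earlier sources. The model construction uses the forcing argument by which Paris and Wilkie \cite{PW85} showed that existential induction does not prove the pigeonhole principle for an uninterpreted relation symbol. See \cite{Rii93,AM15} for generalizations and \cite{Nar22} for an exposition. In our setting the generic object does not occur in the statement to be refuted. It identifies the two layers' views of the element type, and its finite approximations are positions of a pebble game. The converse direction uses Scott's back-and-forth analysis of countable structures \cite{Sco65}. The pebble games are those of Barwise and Immerman \cite{Bar77,Imm82}.

There are related characterizations for other kinds of reasoning. Atserias and Dalmau \cite{AD08} describe the width of propositional resolution by an existential pebble game. Murali, Pe\~na, Jhala and Madhusudan \cite{MPJM26} show that the unfolding procedure of some verifiers for functional programs is complete for a combination of first-order theories. In their framework, induction is supplied by contracts and user-provided lemmas.

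Section~\ref{sec:prelim} fixes the notation and the facts about pebble games that we need. Section~\ref{sec:poly} proves the characterization and its consequences. Section~\ref{sec:suffix} returns to the language of \cite{HV}, which has only the list constructors and concatenation, and answers the question posed there of how universal and existential structural induction are related. We show that neither implies the other, even over all true universal sentences (Theorem~\ref{thm:incomp}).

\section{Preliminaries}
\label{sec:prelim}

Section~\ref{sec:logic} contains our logical conventions and Section~\ref{sec:ind} the induction schemata. Section~\ref{sec:games} introduces element types and the games by which we compare them.

\subsection{Many-sorted first-order logic}
\label{sec:logic}

Our logic is classical, many-sorted and has equality at every sort. The domain of a sort $s$ in a structure $M$ is the non-empty set $M(s)$. The union of two theories is written with $+$. Free variables of axioms are understood to be universally quantified. By $\forall_1$, $\exists_1$ and $\forall_2$ we denote the formulas that are logically equivalent to prenex formulas with prefix $\forall^*$, $\exists^*$ and $\forall^*\exists^*$, respectively. The first two classes are also called universal and existential. Induction formulas and definitions of sets may contain parameters.

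An atom is \emph{unnested} if it has the form $v=v'$, $R(\vec v)$ or $f(\vec v)=v'$, where $v$, $v'$ and $\vec v$ are variables. By naming subterms with quantified variables, every universal formula can be turned into an equivalent universal formula whose atoms are unnested. The same holds for existential formulas.

\subsection{Induction and lists}
\label{sec:ind}

As in \cite{HV}, the language $\La_1$ has a sort $\Si$ of elements, a sort $\Sl$ of lists, the constructors $\nil$ and $\cons$, and concatenation $\frown$. Upper case variables range over lists. We write $[x_1,\dots,x_m]$ for $\cons(x_1,\dots\cons(x_m,\nil)\dots)$.

\begin{definition}
The theory $T_1$ has the axioms
\begin{gather*}
\nil\neq\cons(x,X),\qquad \cons(x,X)=\cons(y,Y)\to x=y\wedge X=Y,\\
\nil\frown Y=Y,\qquad \cons(x,X)\frown Y=\cons(x,X\frown Y).
\end{gather*}
For a class $\Phi$ of formulas, $\IND{\Phi}$ consists of the following axioms for $\varphi\in\Phi$:
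\[
\varphi(\nil)\wedge\forall X\forall x\,\bigl(\varphi(X)\to\varphi(\cons(x,X))\bigr)\to\forall X\,\varphi(X).
\]
\end{definition}

The most general schema of \cite{HV} is \emph{multivariate big-step induction} with step sizes $p_1,\dots,p_m\geq1$. It infers $\varphi(X_1,\dots,X_m)$ for all lists from two premises. The first is that $\varphi$ holds whenever some $X_t$ has fewer than $p_t$ entries. The second is that $\varphi$ is preserved when, for all $t$ simultaneously, $p_t$ elements are put in front of $X_t$.

In Section~\ref{sec:poly} we also use a sort $\Sn$ of numbers. The language $\La_{\N}$ has a symbol for every function and every relation on $\N$.

\begin{definition}
The schema $\NIND{\Phi}$ is successor induction on $\Sn$ for the formulas in $\Phi$. The schema $\TI{\Phi}$ of well-founded induction consists of the axioms
\[
\forall n\,\bigl(\forall m\,(m\prec n\to\varphi(m))\to\varphi(n)\bigr)\to\forall n\,\varphi(n),
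\]
where $\varphi\in\Phi$ and $\prec$ is the symbol of any well-founded relation on $\N$.
\end{definition}

Thus $\TI{\forall_1}$ says that every non-empty existentially definable set of numbers has a $\prec$-minimal element, for each such $\prec$.

\subsection{Element types and pebble games}
\label{sec:games}

An \emph{interface} is a finite language $\La_I$ over the sorts $\Si$ and $\Sn$, disjoint from $\La_{\N}$. An \emph{element type} is an $\La_I$ structure $E$ with $E(\Sn)=\N$ and with $E(\Si)$ finite or countably infinite. We take $E(\Si)$ to be a subset of $\N$, and write $e\in E$ for $e\in E(\Si)$. Isomorphisms of element types are required to be the identity on the sort $\Sn$.

A \emph{partial isomorphism} from $E$ to $D$ is a finite injective partial map $p$ from $E(\Si)$ to $D(\Si)$ such that
\[
E\models A(\vec e,\vec n)\quad\text{if and only if}\quad D\models A(p(\vec e),\vec n)
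\]
for all unnested $\La_I$ atoms $A$, all $\vec e$ from the domain of $p$, and all numbers $\vec n$. We regard maps as sets of pairs. We say that $p$ \emph{extends within} a set $H$ of maps if for every $e\in E$ there is $d\in D$, and for every $d\in D$ there is $e\in E$, such that $p\cup\{(e,d)\}\in H$.

\begin{definition}
Let $1\leq k\leq\omega$. A \emph{$k$-strategy} from $E$ to $D$ is a non-empty set $H$ of partial isomorphisms of size at most $k$, closed under subsets, such that every $p\in H$ with $|p|<k$ extends within $H$.
\end{definition}

For finite $k$ this is a winning strategy of the duplicator in the $k$-pebble game. If one exists, then $E$ and $D$ are \emph{$k$-pebble equivalent}. Since element types are countable, the usual back-and-forth argument extends every member of an $\omega$-strategy to an isomorphism.

Strategies can be approximated along the ordinals. Fix $k$. Let $H_\gamma(E,D)$ be the set of partial isomorphisms $p$ with $|p|\leq k$ such that, for every $\delta<\gamma$, every $q\subseteq p$ with $|q|<k$ extends within $H_\delta(E,D)$. These sets are closed under subsets and decrease as $\gamma$ grows. The next lemma is a form of Scott's argument \cite{Sco65}. What matters for us is that the ordinal does not depend on $D$.

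\begin{lemma}
\label{lem:scott}
Let $1\leq k\leq\omega$ and let $E$ be an element type. There is a countable ordinal $\gamma$ such that, for every element type $D$, each member of $H_\gamma(E,D)$ belongs to a $k$-strategy from $E$ to $D$. If $k$ and $E(\Si)$ are finite, then $\gamma$ can be taken finite.
\end{lemma}

\begin{proof}
By symmetry, $p\in H_\delta(E,D)$ implies $p^{-1}\in H_\delta(D,E)$. Moreover, if $p\in H_\delta(E,D)$, $q\in H_\delta(D,F)$ and the range of $p$ is the domain of $q$, then $q\circ p\in H_\delta(E,F)$. This follows by induction on $\delta$: a subset of $q\circ p$ is the composite of subsets of $p$ and $q$ of the same size, and we extend these one after the other.

The sets $H_\delta(E,E)$ form a decreasing chain of subsets of a countable set. Hence $H_\rho(E,E)=H_{\rho+1}(E,E)$ for some countable $\rho$, which can be taken finite if $E(\Si)$ is finite. Let $\gamma=\rho+1+k$ and suppose that $H_\gamma(E,D)$ is non-empty. Then it contains the empty map.

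Let $p\in H_\rho(E,D)$. Starting from $\varnothing\in H_{\rho+1+|p|}(E,D)$ and extending $|p|$ times, we obtain $q\in H_{\rho+1}(E,D)$ with the same range as $p$. Then $q^{-1}\circ p\in H_\rho(E,E)=H_{\rho+1}(E,E)$, and so $p=q\circ(q^{-1}\circ p)\in H_{\rho+1}(E,D)$. Therefore $H_\rho(E,D)=H_{\rho+1}(E,D)$. This set is a $k$-strategy and includes $H_\gamma(E,D)$.
\end{proof}

\section{Polymorphic list functions}
\label{sec:poly}

In this section we prove the main result. We define the base theory and check that $\TI{\forall_1}$ includes the usual induction schemata. We then state the characterization, prove its two directions, and apply it.

Fix an interface $\La_I$ and a sequence $E_0,E_1,\dots$ of element types, which we call the \emph{intended} ones. A single type is represented by a constant sequence. Other sequences describe types with a parameter, such as machine words of unspecified width.

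\begin{definition}
\label{def:lib}
A \emph{polymorphic function} of a given signature over $\Sn$, $\Si$, $\Sl$ assigns to each element type $D$ a function of that signature on the domains $\N$, $D(\Si)$, $D(\Si)^*$. The assignment must commute with isomorphisms of element types, which act on lists entry by entry. Polymorphic predicates are defined likewise.

The \emph{library language} $\La_\lib$ extends $\La_{\N}\cup\La_I\cup\La_1$ by a symbol for every polymorphic function and predicate. Each element type $D$ determines an $\La_\lib$ structure $D^\lib$. The theory $T_\lib$ consists of the sentences that hold in $D^\lib$ for all $D$.
\end{definition}

The library contains the length $\len$, the membership predicate $\mem$, and the function $\drop(n,X)$ that removes the first $n$ entries. It also contains reversal, deletion, the counting of occurrences, and every other function defined by structural recursion from library symbols. The defining equations of all these functions belong to $T_\lib$. So does induction for library formulas of any quantifier complexity.

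\begin{definition}
The \emph{element language} $\La_\el$ has the sorts $\Sn$ and $\Si$. It extends $\La_{\N}\cup\La_I$ by a new symbol for every sequence $(f_j)_{j\in\N}$ of functions, or of relations, of a common signature, where $f_j$ is defined on the domains of $E_j$. Interpreting this symbol by $f_j$ expands $E_j$ to a structure $E_j^\el$. The theory $T_\el$ consists of the sentences that hold in $E_j^\el$ for all $j$.

Let $\La=\La_\lib\cup\La_\el$ and $T=T_\lib+T_\el$. An $\La$ sentence is \emph{true} if, for every $j$, it holds in the common expansion of $E_j^\lib$ and $E_j^\el$.
\end{definition}

The two languages share exactly $\La_{\N}\cup\La_I$. Throughout this section, induction formulas range over the whole language $\La$ and may mix the two vocabularies freely.

\begin{lemma}
\label{lem:schemes}
The theory $T+\TI{\forall_1}$ proves the following principles.
\begin{enumerate}[label=(\roman*)]
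\item Induction for a universal formula $\psi(\vec v)$ along any measure $t(\vec v)$, where $t$ is a term of sort $\Sn$ whose values are compared by a well-founded relation on $\N$.
\item Successor induction on numbers for Boolean combinations of existential formulas.
\item Multivariate big-step induction on lists for Boolean combinations of existential formulas.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in a model of the theory. For (i), the values of $t$ at counterexamples to $\psi$ form an existentially definable set. If it is non-empty, then it has a minimal element.

For (ii), note that every non-empty existentially definable set $S$ of numbers has a least element. If $S$ is bounded by $b$, then it also has a greatest one, obtained by minimizing $\{m\mid\exists n\,(n\in S\wedge m+n=b)\}$. Let $\varphi(n)$ be a Boolean combination of existential formulas $\psi_1(n),\dots,\psi_r(n)$, and suppose that $\varphi$ is preserved by successor. Call the number of $t$ with $\psi_t(n)$ the rank of $n$. We show by external induction on $q$ that
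\begin{center}
if $a\leq b$, $\varphi(a)$, and all numbers in $[a,b]$ have rank less than $q$, then $\varphi(b)$.
\end{center}
The case $q=0$ is vacuous, and the case $q=r+1$ gives (ii).

Assume the claim for $q$. Suppose that all numbers in $[a,b]$ have rank at most $q$, and that $\varphi(a)$ and $\neg\varphi(b)$. On this interval, the truth of $q$ of the formulas $\psi_t$ implies the falsity of the others, and so decides $\varphi$. Hence the sets $Z^+$ and $Z^-$ of numbers of rank $q$ in $[a,b]$ at which $\varphi$ holds and fails, respectively, are existentially definable. Let $b'$ be the least element of $Z^-\cup\{b\}$. Then $a<b'$, and we let $a'$ be the greatest element of $Z^+\cup\{a\}$ below $b'$. We have $\varphi(a'+1)$ and $\neg\varphi(b')$, so $a'+1\leq b'-1$. All numbers in $[a'+1,b'-1]$ have rank less than $q$. The claim for $q$ yields $\varphi(b'-1)$, and hence $\varphi(b')$, a contradiction.

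For (iii), given $X_1,\dots,X_m$, let $r=\min_t\lfloor\len(X_t)/p_t\rfloor$. Apply (ii) to the variable $n$ in
\[
\varphi\bigl(\drop((r-n)p_1,X_1),\dots,\drop((r-n)p_m,X_m)\bigr),
\]
where subtraction is truncated at $0$. By facts about $\len$ and $\drop$ that belong to $T_\lib$, the two premises of the list schema give the base case and the step. The instance $n=r$ is $\varphi(X_1,\dots,X_m)$.
\end{proof}

We next describe the sentences to which the characterization applies.

\begin{definition}
A \emph{split sentence of width $\ell$} has the form
\[
\forall x_1\dots\forall x_\ell\,\forall\vec n\,\bigl(\alpha(\vec x,\vec n)\to\beta(\vec x,\vec n)\bigr),
\]
where $\vec x$ has sort $\Si$, $\vec n$ has sort $\Sn$, $\alpha$ is any $\La_\el$ formula, and $\beta$ is any $\La_\lib$ formula.

For $\ell<k\leq\omega$, this sentence is \emph{$k$-robust} if
\[
E_j^\el\models\alpha(\vec e,\vec n)\quad\text{implies}\quad D^\lib\models\beta(p(\vec e),\vec n)
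\]
for every $j$, every element type $D$, every member $p$ of a $k$-strategy from $E_j$ to $D$, all $\vec e$ from the domain of $p$, and all numbers $\vec n$.
\end{definition}

A library sentence $\beta$ is a split sentence of width $0$, with $\alpha=\top$. It is $k$-robust exactly when it holds over all element types that are $k$-pebble equivalent to an intended one. Universal sentences are reduced to split sentences by the purification familiar from the combination of theories \cite{NO79}.

\begin{lemma}
\label{lem:split}
Every universal $\La$ sentence is logically equivalent to a finite conjunction of split sentences.
\end{lemma}

\begin{proof}
Unnest the atoms and put the matrix in conjunctive normal form. Every literal now belongs to $\La_\lib$ or to $\La_\el$. For each clause, let $\beta$ be the disjunction of its library literals with the list variables universally quantified, and let $\alpha$ be the conjunction of the negations of the other literals.
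\end{proof}

The following theorem therefore determines both the library sentences and the universal sentences that universal induction proves over $T$.

\begin{theorem}
\label{thm:main}
Let $\varphi$ be a split sentence of width $\ell$.
\begin{enumerate}[label=(\roman*)]
\item $T+\TI{\forall_1}\vdash\varphi$ if and only if $\varphi$ is $k$-robust for some finite $k>\ell$. If every $E_j(\Si)$ is finite, then the same holds with $\NIND{\forall_1}$ in place of $\TI{\forall_1}$.
\item $T+\TI{\forall_2}\vdash\varphi$ if and only if $\varphi$ is true.
\end{enumerate}
\end{theorem}

We begin with provability. The element theory knows an isomorphism between the element type and a copy of it in the numbers. The library has no symbol for this isomorphism, but it can speak about the game between the type and the copy. One induction shows that playing according to the isomorphism wins the game. With finitely many pebbles, the induction formula can list the pebbled elements and is universal.

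\begin{proposition}
\label{pro:upper}
Let $\varphi$ be a $k$-robust split sentence of width $\ell<k$. If $k=\omega$, then $T+\TI{\forall_2}\vdash\varphi$. If $k$ is finite, then $T+\TI{\forall_1}\vdash\varphi$. If $k$ and all $E_j(\Si)$ are finite, then $T+\NIND{\forall_1}\vdash\varphi$.
\end{proposition}

\begin{proof}
Let $\gamma_j$ be the ordinal of Lemma~\ref{lem:scott} for $k$ and $E_j$. Choose a well-order $\prec$ of $\N$ whose order type exceeds every $\gamma_j$, and let $o(r)$ be the position of $r$ in it. If all $\gamma_j$ are finite, choose the usual order.

\emph{The element side.} The language $\La_\el$ has a constant $\iota:\Sn$ that denotes $j$ in $E_j^\el$, and a function $\code:\Si\to\Sn$ that denotes the inclusion of $E_j(\Si)$ in $\N$. The language $\La_{\N}$ has a predicate $\Dom(j,u)$ expressing $u\in E_j(\Si)$. For each $\La_\el$ formula $A(\vec x,\vec n)$ it also has a predicate $\hat A(j,\vec u,\vec n)$ expressing that $\vec u$ lies in $E_j(\Si)$ and $E_j^\el\models A(\vec u,\vec n)$. The theory $T_\el$ contains
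\begin{gather}
\text{$\code$ is a bijection from the sort $\Si$ onto $\{u\mid\Dom(\iota,u)\}$},\label{eq:bij}\\
A(\vec x,\vec n)\leftrightarrow\hat A(\iota,\code(\vec x),\vec n).\label{eq:hat}
\end{gather}

\emph{The library side.} Fix a bijective coding of finite sequences of numbers by numbers. Let $u*s$ code the result of putting $u$ in front of $s$, and let $\langle\vec u\rangle$ be the term $u_1*(\dots*(u_m*\langle\rangle))$. For a sequence $s$ and a list $Y$, let $p_{s,Y}$ be the set of pairs $(u,x)$ such that $u$ and $x$ occur at the same position of $s$ and $Y$. Over an element type $D$, define the polymorphic predicates
\begin{align*}
\Pair(s,Y,u,x)&\iff(u,x)\in p_{s,Y},\\
\Win(r,j,s,Y)&\iff p_{s,Y}\in H_{o(r)}(E_j,D).
\end{align*}
Let $\Iso(j,s,Y)$ be the conjunction of $\forall u\forall x\,(\Pair(s,Y,u,x)\to\Dom(j,u))$ and the formulas
\[
\forall\vec u\,\forall\vec x\,\forall\vec n\,\Bigl(\bigwedge_t\Pair(s,Y,u_t,x_t)\to\bigl(A(\vec x,\vec n)\leftrightarrow\hat A(j,\vec u,\vec n)\bigr)\Bigr)
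\]
for the unnested $\La_I$ atoms $A$, including $x_1=x_2$. Up to renaming variables there are finitely many such atoms. In $D^\lib$ this formula says that $p_{s,Y}$ is a partial isomorphism from $E_j$ to $D$. Let $\Ext(r,j,s,Y)$ state that, for all $r'\prec r$,
\begin{gather*}
\forall x\,\exists u\,\Win(r',j,u*s,\cons(x,Y))\quad\text{and}\\
\forall u\,\bigl(\Dom(j,u)\to\exists x\,\Win(r',j,u*s,\cons(x,Y))\bigr).
\end{gather*}

\emph{The induction.} Let $\Good(s,Y)$ be the mixed universal formula
\[
\forall u\forall x\,\bigl(\Pair(s,Y,u,x)\to u=\code(x)\bigr).
\]
By the recursion equations of $\Pair$, the theory $T$ proves
\begin{equation}
\Good(s,\nil),\qquad\Good(s,Y)\to\Good(\code(x)*s,\cons(x,Y)),\label{eq:good}
\end{equation}
and therefore $\Good(\langle\code(\vec x)\rangle,[\vec x])$ for every tuple of variables $\vec x$. By \eqref{eq:bij} and \eqref{eq:hat} it also proves
\begin{equation}
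\Good(s,Y)\to\Iso(\iota,s,Y).\label{eq:iso}
\end{equation}

Suppose first that $k$ is finite. For tuples of length $m\leq k$, the definition of the sets $H_\gamma$ shows that $T_\lib$ contains
\begin{equation}
\Iso(j,\langle\vec u\rangle,[\vec x])\wedge\bigwedge_{J}\Ext(r,j,\langle\vec u_J\rangle,[\vec x_J])\to\Win(r,j,\langle\vec u\rangle,[\vec x]).\label{eq:rec}
\end{equation}
Here $J$ ranges over the subsets of $\{1,\dots,m\}$ with $|J|<k$, and $\vec u_J$, $\vec x_J$ are the corresponding subtuples. We use induction along $\prec$ for the universal formula
\[
\theta(r):=\bigwedge_{m=0}^{k}\forall x_1\dots\forall x_m\,\Win(r,\iota,\langle\code(\vec x)\rangle,[\vec x]).
\]
Assume $\theta(r')$ for all $r'\prec r$, and instantiate \eqref{eq:rec} with $j=\iota$ and $\vec u=\code(\vec x)$. The premise $\Iso$ holds by \eqref{eq:iso}. To verify a premise $\Ext$, answer an element $x$ by $\code(x)$, and answer a number $u$ with $\Dom(\iota,u)$ by its preimage under $\code$, which exists by \eqref{eq:bij}. The extended tuple has length at most $k$, so $\theta(r')$ applies to it. This proves $\theta(r)$. If $\prec$ is the usual order, then this induction reduces to successor induction for the universal formula $\forall r'\,(r'<r\to\theta(r'))$.

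Suppose now that $k=\omega$. Since the sets $H_\gamma$ are closed under subsets, $T_\lib$ contains
\[
\Iso(j,s,Y)\wedge\Ext(r,j,s,Y)\to\Win(r,j,s,Y).
\]
We use induction along $\prec$ for the $\forall_2$ formula
\[
\theta(r):=\forall s\,\forall Y\,\bigl(\Good(s,Y)\to\Win(r,\iota,s,Y)\bigr).
\]
Given $\Good(s,Y)$, the premise $\Iso$ again holds by \eqref{eq:iso}. The same answers as before verify $\Ext$, because by \eqref{eq:good} the induction hypothesis applies to the extended pair.

\emph{The conclusion.} In both cases we have derived $\forall r\,\Win(r,\iota,\langle\code(\vec x)\rangle,[\vec x])$ for tuples of length $\ell$. Let $\alpha$ and $\beta$ be the two parts of $\varphi$. By Lemma~\ref{lem:scott}, the choice of $\prec$, and $k$-robustness, $T_\lib$ contains
\[
\bigl(\forall r\,\Win(r,j,\langle\vec u\rangle,[\vec x])\bigr)\wedge\hat\alpha(j,\vec u,\vec n)\to\beta(\vec x,\vec n).
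\]
Taking $j=\iota$ and $\vec u=\code(\vec x)$, and using \eqref{eq:hat} for $\alpha$, we obtain $\varphi$.
\end{proof}

We turn to unprovability. Let $\varphi$ be a split sentence of width $\ell$, with parts $\alpha$ and $\beta$, that is not $k$-robust for any finite $k>\ell$. Let $\La'\subseteq\La$ be a finite language that contains $\La_I$ and the symbols of $\varphi$. We will construct a model of $\neg\varphi$ and of all axioms of $T+\TI{\forall_1}$ in the language $\La'$. We first place the two layers side by side, each with its own sort of elements, and then glue these sorts together.

For every finite $k>\ell$, choose an index $j_k$, an element type $D_k$, a $k$-strategy $H^k$ from $E_{j_k}$ to $D_k$, and tuples $\vec e_k,\vec d_k,\vec n_k$ such that the map $\vec e_k\mapsto\vec d_k$ belongs to $H^k$ and
\[
E_{j_k}^\el\models\alpha(\vec e_k,\vec n_k),\qquad D_k^\lib\models\neg\beta(\vec d_k,\vec n_k).
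\]

\begin{definition}
The structure $N_k$ has the sorts $\Sn$, $\Si$, $\Sl$ and a further sort $\Si'$. It consists of
\begin{itemize}
\item the reduct of $D_k^\lib$ to $\La'\cap\La_\lib$, on the sorts $\Sn$, $\Si$, $\Sl$;
\item the reduct of $E_{j_k}^\el$ to $\La'\cap\La_\el$, on the sorts $\Sn$, $\Si'$, with every symbol outside $\La_{\N}$ replaced by a primed copy;
\item constants $\vec e_*,\vec d_*,\vec n_*$ for the three tuples;
\item for each $m\in\N$, a predicate $G_m(\vec e,\vec d)$ expressing $\{(e_1,d_1),\dots,(e_m,d_m)\}\in H^k$.
\end{itemize}
Let $N$ be a countable model of all sentences that hold in $N_k$ for every sufficiently large $k$. A \emph{condition} is a finite set $\{(e_1,d_1),\dots,(e_m,d_m)\}\subseteq N(\Si')\times N(\Si)$ with $N\models G_m(\vec e,\vec d)$.
\end{definition}

The structure $N$ exists by compactness and the L\"owenheim--Skolem theorem, since the language is countable. Passing to $N$ removes the bound on the number of pebbles.

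\begin{lemma}
\label{lem:cond}
Being a condition does not depend on how the pairs are enumerated, with or without repetitions. Moreover:
\begin{enumerate}[label=(\roman*)]
\item Every condition is a partial isomorphism from the primed to the unprimed interface of $N$, with number arguments ranging over $N(\Sn)$.
\item Every subset of a condition is a condition.
\item Every condition extends within the set of conditions.
\item The map $\vec e_*\mapsto\vec d_*$ is a condition.
\item If ${\prec}\in\La'\cap\La_{\N}$ denotes a well-founded relation on $\N$, then every non-empty definable subset of $N(\Sn)$ has a $\prec$-minimal element.
\end{enumerate}
\end{lemma}

\begin{proof}
Each assertion is expressed by a family of first-order sentences, indexed by lengths of enumerations or by defining formulas. The sentence expressing (iii) for $m$ pairs holds in $N_k$ whenever $k>m$. All the other sentences hold in every $N_k$.
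\end{proof}

\begin{definition}
A \emph{gluing} is a bijection $h:N(\Si')\to N(\Si)$ that maps $\vec e_*$ to $\vec d_*$ and whose finite subsets are conditions. The $\La'$ structure $M_h$ has the domains $N(\Sn)$, $N(\Si)$, $N(\Sl)$. It interprets the library symbols as $N$ does, and the remaining symbols by transporting their primed copies along $h$.
\end{definition}

\begin{lemma}
\label{lem:base}
For every gluing $h$, the structure $M_h$ satisfies $\neg\varphi$ and all axioms of $T$ in the language $\La'$.
\end{lemma}

\begin{proof}
The library reduct of $M_h$ is the unprimed part of $N$. It satisfies the relevant axioms of $T_\lib$ and $\neg\beta(\vec d_*,\vec n_*)$, because every $N_k$ does. By Lemma~\ref{lem:cond}(i), the map $h$ takes each primed interface symbol to the unprimed one. Hence $h$, together with the identity on numbers, is an isomorphism from the primed part of $N$ to the element reduct of $M_h$. That reduct therefore satisfies the relevant axioms of $T_\el$ and $\alpha(\vec d_*,\vec n_*)$.
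\end{proof}

It remains to choose $h$ so that induction holds. We use the fact that an existential formula is witnessed by a bounded number of pairs of $h$.

\begin{lemma}
\label{lem:normal}
Let $\psi(n)$ be an existential $\La'$ formula with parameters from $N(\Sn)$, $N(\Si)$ and $N(\Sl)$. There are $m\in\N$ and a relation $R(n,\vec e,\vec d)$ definable in $N$ such that, for every gluing $h$ and every $n\in N(\Sn)$,
\[
M_h\models\psi(n)\iff R(n,\vec e,\vec d)\text{ for some }(e_1,d_1),\dots,(e_m,d_m)\in h.
\]
\end{lemma}

\begin{proof}
Replace each parameter by an existentially quantified variable, add a conjunct equating the two, and unnest the other atoms. Let $x_1,\dots,x_m$ be the quantified variables of sort $\Si$, and let $y_1,\dots,y_m$ be new variables of sort $\Si'$. In every atom whose symbol lies outside $\La_\lib$, replace the symbol by its primed copy and each $x_t$ by $y_t$. Delete the quantifiers for $\vec x$ and keep those for numbers and lists. The resulting formula defines $R(n,\vec y,\vec x)$. If $h(y_t)=x_t$ for all $t$, then each atom has the same truth value in $M_h$ as its translation has in $N$. Since $h$ is onto, the claim follows.
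\end{proof}

The following minimization is the one used by Paris and Wilkie \cite{PW85}. It needs the conditions to be closed under subsets. This is the feature that distinguishes pebble games from games with a bounded number of rounds.

\begin{lemma}
\label{lem:generic}
There is a gluing $h$ such that $M_h$ satisfies all axioms of $\TI{\forall_1}$ in the language $\La'$.
\end{lemma}

\begin{proof}
We construct an increasing sequence of conditions, beginning with $\vec e_*\mapsto\vec d_*$, that meets countably many requirements. For each element of $N(\Si')$ or $N(\Si)$, one step puts it into the domain or the range, using Lemma~\ref{lem:cond}(iii).

There is also one step for each existential formula $\psi(n)$ with parameters and each symbol ${\prec}\in\La'\cap\La_{\N}$ of a well-founded relation. Let $p$ be the current condition, and let $m$ and $R$ be given by Lemma~\ref{lem:normal}. Let $S$ be the set of all $n\in N(\Sn)$ for which there are $\vec e,\vec d$ such that
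\[
R(n,\vec e,\vec d)\quad\text{and}\quad p\cup\{(e_1,d_1),\dots,(e_m,d_m)\}\text{ is a condition}.
\]
This set is definable in $N$, using $G_{|p|+m}$ and the entries of $p$ as parameters. If $S$ is empty, we keep $p$. Otherwise we choose a $\prec$-minimal $n_0\in S$ by Lemma~\ref{lem:cond}(v), and add to $p$ pairs that witness $n_0\in S$.

Let $h$ be the union of the sequence. By Lemma~\ref{lem:cond}(i) and (ii) it is a gluing. Consider the step for $\psi$ and $\prec$, with its condition $p$ and its set $S$. Suppose that $M_h\models\psi(n)$. The $m$ witnessing pairs together with $p$ form a finite subset of $h$, and hence a condition. Thus $n\in S$. So the set defined by $\psi$ in $M_h$ is included in $S$. If it is non-empty, then $n_0$ was chosen, and $M_h\models\psi(n_0)$ because the witnesses for $n_0$ lie in $h$. Therefore $n_0$ is a $\prec$-minimal element of that set.
\end{proof}

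\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), robustness implies provability by Proposition~\ref{pro:upper}. Conversely, a proof of $\varphi$ from $T+\TI{\forall_1}$ uses only a finite language $\La'$, which we may assume to contain $\La_I$. If $\varphi$ were not $k$-robust for any finite $k>\ell$, then Lemmas~\ref{lem:base} and~\ref{lem:generic} would give a model of the axioms used and of $\neg\varphi$. This argument also covers $\NIND{\forall_1}$, by Lemma~\ref{lem:schemes}.

For (ii), all axioms of $T+\TI{\forall_2}$ are true, and hence so are their consequences. Conversely, let $\varphi$ be true. A member of an $\omega$-strategy from $E_j$ to $D$ extends to an isomorphism, which by Definition~\ref{def:lib} induces an isomorphism from $E_j^\lib$ to $D^\lib$. Hence $\varphi$ is $\omega$-robust, and Proposition~\ref{pro:upper} applies.
\end{proof}

To apply the theorem one no longer has to construct a non-standard model. It suffices to compare ordinary element types. Our first example is the existence of fresh names.

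\begin{corollary}
\label{cor:fresh}
Let the interface be empty and let $E_j(\Si)=\N$ for all $j$. Then $T+\TI{\forall_1}$ does not prove the true sentence $\forall X\,\exists x\,\neg\mem(x,X)$.
\end{corollary}

\begin{proof}
Given $k\geq1$, let $D$ have $k$ elements. The injective partial maps of size at most $k$ form a $k$-strategy from $E_0$ to $D$, and the sentence fails in $D^\lib$.
\end{proof}

The usual proofs of this sentence show the two ways out. One proves by induction on $X$ the formula $\exists n\forall x\,(\mem(x,X)\to\code(x)<n)$, which has a quantifier alternation. The other defines the maximum of a list, which adds the order to the interface.

The next example is a universal sentence. Let every $E_j$ be the type of finite bit strings. The interface consists of the length $w:\Si\to\Sn$ and the operation $\oplus$. Here $x\oplus y$ is the bitwise exclusive or if $w(x)=w(y)$, and is $x$ otherwise. Define library predicates by letting $\mathit{all}(n,\nil)$ and $\mathit{indep}(\nil)$ be true and putting
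\begin{align*}
\mathit{all}(n,\cons(x,X))&\leftrightarrow w(x)=n\wedge\mathit{all}(n,X),\\
\mathit{span}(z,\nil)&\leftrightarrow z\oplus z=z,\\
\mathit{span}(z,\cons(x,X))&\leftrightarrow\mathit{span}(z,X)\vee\mathit{span}(z\oplus x,X),\\
\mathit{indep}(\cons(x,X))&\leftrightarrow\neg\mathit{span}(x,X)\wedge\mathit{indep}(X).
\end{align*}
On lists of strings of a common length, $\mathit{indep}$ is linear independence over $\mathbb{F}_2$.

\begin{corollary}
\label{cor:linear}
For this element type and interface, $T+\TI{\forall_1}$ does not prove
\[
\forall n\,\forall X\,\bigl(\mathit{all}(n,X)\wedge\mathit{indep}(X)\to\len(X)\leq n\bigr),
\]
whereas $T+\TI{\forall_2}$ does.
\end{corollary}

\begin{proof}
The sentence is true, which gives the second claim. Given $k\geq1$, let $D$ be the disjoint union of the vector spaces $V_n=\mathbb{F}_2^n$ for $n\neq k$ and $V_k=\mathbb{F}_2^{k+1}$. Let $w$ take the value $n$ on $V_n$. Let $x\oplus y$ be the sum if $x$ and $y$ lie in the same space, and $x$ otherwise. A basis of $V_k$ refutes the sentence in $D^\lib$.

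Let $H$ consist of the partial maps from $E_0$ to $D$ of size at most $k$ that preserve $w$, are the identity on strings of length other than $k$, and on strings of length $k$ extend to a linear isomorphism between the spans of domain and range. These maps are partial isomorphisms, and $H$ is closed under subsets. If $p\in H$ and $|p|<k$, then both spans have dimension less than $k$ and are proper subspaces. We answer a vector inside one span according to the linear isomorphism, and a vector outside it by any vector outside the other span. Elements with $w\neq k$ are answered by themselves. Hence $H$ is a $k$-strategy, and the sentence is not $k$-robust.
\end{proof}

For finite element types, the theorem identifies provability with a standard notion of definability. Let $L^k_{\infty\omega}$ be infinitary logic with $k$ variables, and let $L^\omega_{\infty\omega}$ be the union of these logics over all finite $k$. We use the following classical fact \cite{Bar77,Imm82,KV92}. Over a finite relational vocabulary, a class of finite structures is definable in $L^k_{\infty\omega}$ among the finite structures if and only if it is closed under $k$-pebble equivalence of finite structures.

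\begin{corollary}
\label{cor:definable}
Let the interface consist of predicates on the sort $\Si$. Let $\mathcal C$ be a non-empty class of finite element types closed under isomorphism, and let $E_0,E_1,\dots$ enumerate $\mathcal C$ up to isomorphism. Let $\sigma$ be a library sentence that holds in $D^\lib$ exactly when $D$ is infinite or belongs to $\mathcal C$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $T+\NIND{\forall_1}\vdash\sigma$.
\item $T+\TI{\forall_1}\vdash\sigma$.
\item $\mathcal C$ is definable in $L^\omega_{\infty\omega}$ among the finite structures.
\end{enumerate}
\end{corollary}

\begin{proof}
The sentence $\sigma$ is $k$-robust exactly when $\mathcal C$ is closed under $k$-pebble equivalence of finite structures. Apply Theorem~\ref{thm:main}(i).
\end{proof}

Such a sentence $\sigma$ always exists, as a nullary polymorphic predicate. For the class of $c$-colourable graphs it is equivalent over $T$ to the following statement: if some list contains all vertices, then the vertices are covered by $c$ lists, none of which contains two adjacent vertices. The element theory even has a symbol for a proper $c$-colouring. The statement is provable by universal induction for $c=2$, since the absence of odd closed walks is expressible with three variables. It is unprovable for $c=3$, since 3-colourability is not definable in $L^\omega_{\infty\omega}$ \cite{Daw98}.

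At the other extreme, a suitable order in the interface removes every obstruction.

\begin{corollary}
\label{cor:order}
Suppose that some interface predicate is, in every $E_j$, a strict linear order of the elements of order type at most $\omega$. Then $T+\TI{\forall_1}$ proves every true split sentence, and hence every true universal sentence.
\end{corollary}

\begin{proof}
Choose a finite $k\geq3$ that exceeds the width of the sentence and the number of variables of every unnested interface atom. Let $H$ be a $k$-strategy from $E_j$ to $D$. Any $k$ elements on either side are covered by one member of $H$. In particular, the predicate is a strict linear order on $D$.

In a linear order, an element has at least $n+1$ predecessors if and only if some smaller element has at least $n$. By induction on $n$ it follows that, whenever $\{(e,d)\}\in H$, the element $e$ has at least $n$ predecessors if and only if $d$ does. So $e$ and $d$ have the same finite number of predecessors, and each determines the other. Hence $\bigcup H$ is a bijection, and by the choice of $k$ it is an isomorphism. A true sentence is therefore $k$-robust. The last claim follows by Lemma~\ref{lem:split}.
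\end{proof}

\section{Longest common suffixes and prefixes}
\label{sec:suffix}

Lemma~\ref{lem:schemes} derives existential induction from universal induction by counting backwards. The language $\La_1$ has no numbers, and Hetzl and Vierling \cite[Section~4]{HV} ask how the two principles are related there. In this section all formulas belong to $\La_1$, and we write concatenation as juxtaposition. We separate the principles by the following two sentences.

\begin{definition}
The sentence $\LCS$ states that for all $X,Y$ there are $U,V,W$ with $X=UW$, $Y=VW$ and
\[
U=\nil\vee V=\nil\vee\exists u,v,U',V'\,\bigl(U=U'[u]\wedge V=V'[v]\wedge u\neq v\bigr).
\]
The sentence $\LCP$ is obtained by reversing the order of all concatenations in $\LCS$.
\end{definition}

These sentences express the existence of longest common suffixes and prefixes. In proving them we use that quantifier-free induction over $T_1$ gives the monoid laws and shows that every non-empty list has the form $\cons(x,X)$ \cite[Lemmas~3.2 and~4.2]{HV}. For universal induction, part (i) of the next lemma settles a further question from \cite{HV}.

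\begin{lemma}
\label{lem:positive}
The following hold over $T_1$.
\begin{enumerate}[label=(\roman*)]
\item Each of $\IND{\exists_1}$ and $\IND{\forall_1}$ proves $Z=\nil\vee\exists Y\exists y\,Z=Y[y]$.
\item $\IND{\exists_1}$ proves $\LCS$.
\item $\IND{\forall_1}$ proves $\LCP$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), existential induction applies to the formula itself, as noted in \cite{HV}. For the universal case, suppose that $Z$ is not of the form $Y[y]$, and use induction on $X$ in $\forall Y\,(YX=Z\to X=\nil)$. In the step, $Y[x]X=Z$ gives $X=\nil$ by the induction hypothesis, which contradicts the assumption on $Z$. Taking $X=Z$ and $Y=\nil$ yields $Z=\nil$.

For (ii), fix $Y$ and use induction on $X$. For $X=\nil$ the witnesses $(U,V,W)$ are $(\nil,Y,\nil)$. Let $(U,V,W)$ be witnesses for $X$. If the second or third disjunct holds, then $([x]U,V,W)$ are witnesses for $[x]X$. Otherwise $U=\nil$, and $V=V'[v]$ by (i). We take $(\nil,V',[x]W)$ if $v=x$, and $([x],V,W)$ if $v\neq x$.

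For (iii), suppose that $\LCP$ fails for $X,Y$. Use induction on $U$ in
\[
\forall V\,\forall W\,\neg(X=WU\wedge Y=WV).
\]
The base case holds by assumption. If $X=W[u]U$ and $Y=WV$, then the assumption forces $V=[u]V'$ for some $V'$. Now $W[u]$ and $V'$ contradict the induction hypothesis. Finally, the instance $U=X$, $V=Y$, $W=\nil$ is a contradiction.
\end{proof}

Let $T_\forall$ be the set of universal $\La_1$ sentences that hold for the finite lists over $\N$. It includes $T_1$, and also right cancellation.

\begin{theorem}
\label{thm:incomp}
We have $T_\forall+\IND{\forall_1}\nvdash\LCS$ and $T_\forall+\IND{\exists_1}\nvdash\LCP$. Hence neither of $\IND{\forall_1}$ and $\IND{\exists_1}$ implies the other, over $T_1$ or over $T_\forall$.
\end{theorem}

As in \cite{HV}, the model contains infinite lists whose entries are pairwise distinct. Ours are not well-ordered. The two basic ones can be pictured as
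\[
a_0a_1a_2\cdots\;\cdots c_2c_1c_0\qquad\text{and}\qquad b_0b_1b_2\cdots\;\cdots c_2c_1c_0.
\]

\begin{definition}
For $n\geq1$, let $\Gamma_n$ consist of the \emph{small} letters $a_t,b_t,c_t$ for $t<n$ and the two \emph{capital} letters $A_n,B_n$. The structure $M_n$ has the small letters of $\Gamma_n$ as its elements and all words in $\Gamma_n^*$ as its lists, with the usual operations. We embed $M_n$ in $M_{n+1}$ by fixing the small letters and mapping
\[
A_n\mapsto a_nA_{n+1}c_n,\qquad B_n\mapsto b_nB_{n+1}c_n.
\]
We treat these embeddings as inclusions, and let $M$ be the union of the $M_n$.
\end{definition}

The maps are injective because the images of different letters begin with different letters. They preserve the number of capital letters in a word, which we call its \emph{height}.

\begin{lemma}
\label{lem:M}
$M\models T_\forall$ and $M\not\models\LCS$.
\end{lemma}

\begin{proof}
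Each $M_n$ embeds in the structure of finite lists over $\N$. Universal sentences pass to substructures and to unions of chains, so $M\models T_\forall$.

In $M_n$ we have $A_1=a_1\cdots a_{n-1}A_nc_{n-1}\cdots c_1$, and similarly for $B_1$. If $A_1=UW$ and $B_1=VW$ in $M_n$, then $W=c_{t-1}\cdots c_1$ for some $1\leq t\leq n$. In $M_{n+1}$, and in all later stages, both $U$ and $V$ end with $c_t$. So none of the three disjuncts of $\LCS$ holds.
\end{proof}

To verify induction, we show that an existential formula that holds for the suffixes starting just before a gap also holds for one starting after it.

\begin{lemma}
\label{lem:Mind}
$M\models\IND{\forall_1}$.
\end{lemma}

\begin{proof}
Let $S$ be a non-empty set of lists defined by an existential formula $\psi$ with parameters, and suppose that $\cons(x,X)\in S$ implies $X\in S$. We have to show that $\nil\in S$. A list of height $0$ is reduced to $\nil$ by removing finitely many small letters. It therefore suffices to find, for each list of positive height in $S$, a list of smaller height in $S$.

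Choose $n$ such that the given list and the parameters lie in $M_n$. After removing initial small letters, the list is $A_nV$ or $B_nV$ with $V\in\Gamma_n^*$. The two cases are symmetric, and we treat the first. Let $\psi$ have $q$ quantified variables of sort $\Si$, and let $m=n+q+1$. Removing $a_n,\dots,a_{m-1}$ gives
\[
Z:=A_mc_{m-1}\cdots c_nV\in S.
\]
Choose $l\geq m$ such that witnesses for $\psi(Z)$ lie in $M_l$. There is an $i$ with $n\leq i<m$ such that $a_i$ is not one of the witnesses of sort $\Si$. Define a monoid homomorphism $g:\Gamma_l^*\to M(\Sl)$ by
\begin{align*}
g(a_i)&=a_ia_{i+1}\cdots a_{2l-i-1}A_{2l-i},\\
g(a_t)&=c_{2l-t}\qquad\text{for }i<t<l,\\
g(A_l)&=c_l,
\end{align*}
and let $g$ fix the other letters of $\Gamma_l$. Then
\[
g(a_i\cdots a_{l-1}A_l)=a_i\cdots a_{2l-i-1}A_{2l-i}c_{2l-i-1}\cdots c_l=a_i\cdots a_{l-1}A_l.
\]
It follows that $g(A_n)=A_n$. Also $g(B_n)=B_n$, and $g$ fixes the small letters of $\Gamma_n$. So $g$ is the identity on $M_n$.

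Written over $\Gamma_{2l}$, the images of the letters of $\Gamma_l$ begin with pairwise different letters. Hence $g$ is injective. Moreover, $g$ maps every small letter except $a_i$ to a small letter. Thus $g$ is an embedding into $M$ of the substructure of $M_l$ obtained by deleting $a_i$ from the sort $\Si$ and keeping all lists. This substructure contains $Z$, the witnesses and the parameters, and $g$ fixes the parameters. Consequently $g(Z)\in S$. Since $m>i$,
\[
g(Z)=g(a_m\cdots a_{l-1}A_l)\,c_{l-1}\cdots c_nV
\]
consists of small letters followed by $V$. Its height is smaller than that of $A_nV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incomp}]
The first claim follows from Lemmas~\ref{lem:M} and~\ref{lem:Mind}.

For the second, let $M^{\mathrm{op}}$ have the same domains and the same $\nil$ as $M$, and let it interpret $X\frown Y$ as the product $YX$ of $M$ and $\cons(x,X)$ as $X[x]$. Its stages are isomorphic to the structures $M_n$ by reversal of words, so $M^{\mathrm{op}}\models T_\forall$. It refutes $\LCP$ because $M$ refutes $\LCS$.

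Let $P$ be an existentially definable set of lists in $M^{\mathrm{op}}$ that contains $\nil$ and is closed under the $\cons$ of $M^{\mathrm{op}}$. Then $P$ is also existentially definable in $M$. Fix a list $Z$, and consider in $M$ the existentially definable set
\[
S=\{Y\mid\exists X\,(XY=Z\wedge X\in P)\}.
\]
It contains $Z$. If $[x]Y\in S$ with witness $X$, then $Y\in S$ with witness $X[x]$. By Lemma~\ref{lem:Mind} we have $\nil\in S$, that is, $Z\in P$. Hence $M^{\mathrm{op}}\models\IND{\exists_1}$, which proves the second claim. Incomparability follows by Lemma~\ref{lem:positive}.
\end{proof}

\section{Conclusion}

We have determined the universal consequences of well-founded universal induction for polymorphic list programs, relative to complete knowledge of the element type and of the list library. They are governed by pebble games, and one quantifier alternation in the induction formula yields all true universal sentences. When a statement is not robust, no search for further library functions, for lemmas of $T$, or for induction measures can lead to a proof by universal induction. Two remedies are to use a quantifier alternation, or to define a list function that looks at the elements through a larger interface. We have also shown that, for lists with concatenation alone, universal and existential structural induction are incomparable.

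Several questions remain. For infinite element types, Proposition~\ref{pro:upper} may use induction along a well-order longer than $\omega$, and we have not characterized the strength of successor induction in that case. The same proposition uses library lemmas without regard to how hard they are to prove, so it would be useful to find classes of robust statements that follow from the defining equations alone. Finally, Lemma~\ref{lem:schemes} treats existential induction only on numbers and lists. Its proof follows a single chain of predecessors and does not apply to branching datatypes such as trees.

\end{document}
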